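# Memory Bounds for Near-Optimum AoII Sampling of CTMC Information Sources Under Sampling Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider remote tracking of an $N$-state continuous-time Markov chain (CTMC) under the age of incorrect information (AoII) metric and a sampling budget. The optimum policy is known to use $N(N-1)$ thresholds, and a known relaxation uses $N$. We ask how many bits any sensor must store to come within $\epsilon$ of the minimum average AoII. The budget is normalized to one, the channel has service rate $\mu\ge1$, and no holding rate of the source exceeds $\mu$. For $\mu$, $N$ and $1/\epsilon$ above absolute constants, we construct sources that require $\Omega(N\min\{\mu/\sqrt\epsilon,1/\epsilon,N\})$ bits, even from a sensor that randomizes and learns. We also show that $\mathcal O(\mu^5N/\sqrt\epsilon)$ bits suffice. For fixed, sufficiently large $\mu$ and small $\epsilon\ge N^{-2}$, the answer is therefore $\Theta(N/\sqrt\epsilon)$. Finally, we show that $N\epsilon^{-3}\,\mathrm{polylog}(N\mu/\epsilon)$ bits suffice, which is nearly linear in $N$ even when the source is much faster than the sampling budget.

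## I. Introduction

We consider a sensor that reports the state of an $N$-state CTMC to a remote monitor. Tracking is measured by the age of incorrect information (AoII) [2], the time since the monitor was last correct. Cosandal, Akar and Ulukus [1] minimize the average AoII under a sampling rate constraint. Their optimum policy has a threshold $\tau_{ij}$ for each source state $i$ and estimate $j\ne i$. Since this table is costly to obtain, they also study a relaxation with one threshold per estimate.

The full table is computed in [3]. Tables indexed by both the source and the estimate also appear in discrete time [4], [5], and the relaxation is extended in [6]. In [3], the two policy classes are compared numerically. Reference [7] relates the description length of an optimum policy in a structured Markov decision process to that of its decision boundaries. To our knowledge, there is no earlier lower bound on the memory of near-optimum AoII policies, and no upper bound subquadratic in $N$ for arbitrary accuracy.

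This paper bounds what any relaxation can achieve, whatever its form. Our contributions are as follows, under the assumptions stated in the abstract.

1. We prove a lower bound of order $N\min\{\mu/\sqrt\epsilon,1/\epsilon,N\}$ bits. In particular, $\Omega(N^2)$ bits are needed at accuracy $N^{-2}$, and already at accuracy $N^{-1}$ if $\mu\ge\sqrt N$.
2. We show that each row of the optimum table differs from a constant row by an $\ell_1$ distance that is bounded independently of $N$. This gives a policy that matches the lower bound for fixed $\mu$ and $\epsilon\ge N^{-2}$, with no logarithmic gap.
3. We show that near-optimum policies transfer between spectrally similar sources. This makes the dependence on $\mu$ polylogarithmic, at the price of a larger power of $1/\epsilon$.

Several tools are borrowed. Hiding random bits in small bipartite blocks follows lower bounds for graph sketches [8]. The upper bounds use the Count-Min sketch [9] and Eulerian sparsifiers [10]. Random AoII thresholds appear in [11], and mixing two Lagrangian policies is classical [12].

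## II. System Model

The model is that of [1]. The source $X(t)$ is an irreducible CTMC with generator $Q=\{q_{ij}\}$, holding rates $\sigma_i=-q_{ii}$ and stationary law $\pi$. The sensor may start transmitting the current state at any time, and each start counts as a sample. Service times are $\mathrm{Exp}(\mu)$. A packet is preempted when the source moves, and the sensor may also abandon it. The estimate $\hat X(t)$ is the last value delivered and is known to the sensor. $\mathrm{AoII}(t)$ is the time since $X$ and $\hat X$ last agreed.

A synchronization point (SP) is a time at which $X$ and $\hat X$ become equal. A cycle is the interval between successive SPs. Let $a_n$, $c_n$ and $d_n$ be the expected AoII area, number of samples and duration of cycle $n$. Following [1, Appendix A],
$$\mathrm{MAoII}=\limsup_{L\to\infty}\frac{\sum_{n\le L}a_n}{\sum_{n\le L}d_n},\qquad R=\limsup_{L\to\infty}\frac{\sum_{n\le L}c_n}{\sum_{n\le L}d_n}.$$
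We choose the time unit so that the budget is $R\le1$. Let $A^*$ be the infimum of MAoII over all causal policies that meet it. For $\mu\ge1$, let $\mathcal Q(N,\mu)$ be the set of sources with at most $N$ states and $\max_i\sigma_i\le\mu$. The letters $c$ and $C$ denote positive absolute constants that may change between uses.

**Definition 1.** A *$B$-bit scheme* is a randomized rule for the sensor that may depend on $(N,\mu,\epsilon)$ but not on $Q$. Its $B$-bit memory is initialized, possibly at random, by a designer who knows $Q$. Within a cycle, the sensor may use the memory, the estimate and the whole history of that cycle. At each SP it may rewrite the memory, and it forgets the rest of the history. Let $B(N,\mu,\epsilon)$ be the least $B$ for which one scheme achieves $R\le1$ and $\mathrm{MAoII}\le A^*+\epsilon$ on every source in $\mathcal Q(N,\mu)$.

Every parametrized family of threshold policies with finite-precision parameters is such a scheme. Our upper bounds never rewrite the memory.

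We represent the channel by a Poisson clock of rate $\mu$. Let $u(t)\in\{0,1\}$ indicate an ongoing transmission, so that a tick with $u=1$ is a delivery. Deliveries and preemptions together have intensity $(\mu+\sigma_X)u$. For a Lagrange multiplier $\lambda$, put
$$k_i=\lambda(1+\sigma_i/\mu)\in[\lambda,2\lambda].$$
Then $\lambda$ times the expected number of samples is at least $\mathbb E\int\mu k_Xu\,dt$, with equality if no packet is abandoned.

We also use a fictitious estimate $\varnothing$ that never matches the source. Below, $U_j(i,\Delta)$ is the extra cost of having estimate $j$ and age $\Delta$ in source state $i$, relative to being in sync at $i$. The matrix $Q$ acts on the argument $i$, and $\partial$ is the derivative in $\Delta$.

**Lemma 1.** Let $Q\in\mathcal Q(N,\mu)$ and $0\le\lambda\le11$. There are a number $\eta=\eta(\lambda)$, vectors $v$ and $w=\eta\mathbf 1-Qv$, and continuously differentiable functions $U_j$, including $j=\varnothing$, with $U_j(j,\cdot)=0$ and
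$$\Delta+\partial U_j+QU_j-\mu(U_j-k_i)^+=w_i\quad(i\ne j),\qquad (QU_j)(j,0)=w_j\quad(j\neq\varnothing).\tag{1}$$
Let $D$ be the remaining out-of-sync time from $(i,\Delta)$ under the rule "transmit iff $U_j(i,\Delta)>k_i$". Then:

- (a) For $i\ne j$, $U_j(i,\cdot)$ is concave, with slope $\mathbb E D\in[1/(2\mu),C]$.
- (b) $-C\le U_j\le U_\varnothing\le C+\Delta/\mu$.
- (c) The gain $G_j=U_\varnothing-U_j$ satisfies $G_j(i,\Delta)\le\mathbb E[U_\varnothing(j,\Delta+D);\ X\text{ reaches }j\text{ before a delivery}]$.

The proof is in Appendix A. The rule is the threshold policy of [1], and by (a) and (b) its thresholds $\tau_{ij}$ are at most $\tau_{\max}=C\mu$.

For an arbitrary policy, define the *regret* of cycle $n$ as
$$\rho_n=\mathbb E\int\mu\big[(U_j-k_X)^+(1-u)+(k_X-U_j)^+u\big]dt,\tag{2}$$
where $j$ is the estimate and the integral covers the out-of-sync period. Dynkin's formula and (1) give $\rho_n=a_n+\mathbb E\int(\mu k_Xu-w_X)\,dt$ over the cycle, where useless in-sync transmissions are omitted. The contribution of $Qv$ telescopes over cycles, so
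$$\mathrm{MAoII}+\lambda R\ \ge\ \eta(\lambda)+\limsup_{L}\frac{\sum_{n\le L}\rho_n}{\sum_{n\le L}d_n}.\tag{3}$$
Equality holds for threshold policies. Hence $\eta(\lambda)$ is the minimum Lagrangian cost. The next lemma, also proved in Appendix A, restores the budget.

**Lemma 2.** Let $a\ge0$. Suppose a finite set of policies with finite, possibly randomly delayed, thresholds contains, for every $\lambda\in[0,10]$, a member with $\mathrm{MAoII}+\lambda R\le a+\lambda$. Add the policy whose thresholds all equal $4$. Then a random initial choice between two members achieves $R\le1$ and $\mathrm{MAoII}\le a$. Moreover, $A^*=\max_{0\le\lambda\le10}(\eta(\lambda)-\lambda)$.

## III. Lower Bound

Our main result is the following.

**Theorem 1.** There are absolute constants $\mu_0,N_0,\epsilon_0,c>0$ such that, for $\mu\ge\mu_0$, $N\ge N_0$ and $0<\epsilon\le\epsilon_0$,
$$B(N,\mu,\epsilon)\ \ge\ cN\min\Big\{\frac{\mu}{\sqrt\epsilon},\ \frac1\epsilon,\ N\Big\}.$$

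We first describe the sources. Fix an integer $d$ and a rate $\sigma$ with
$$4\le\sigma\le\mu/40,\qquad \sigma^2\le c_1d,\qquad 8d\le N,\tag{4}$$
where $c_1$ is a small absolute constant. There are $m=\lfloor N/(8d)\rfloor$ blocks. A state is a tuple $(h,\ell,x,\alpha,\beta)$, with block $h\in\{1,\dots,m\}$, layer $\ell\in\{0,1\}$, position $x\in\{1,\dots,d\}$ and signs $\alpha,\beta\in\{\pm1\}$. Each pair $(h,\ell)$ has a $d\times d$ sign matrix $S^{h\ell}$, and $S$ denotes the collection of these matrices.

The source jumps at rate $\sigma$, and every jump changes the layer. There are two kinds of jump.

- With probability $1/\sigma$, the jump is a *leak*, and all other coordinates are redrawn uniformly.
- Otherwise it is *regular*. The block is kept, $x'$ and $\alpha'$ are drawn uniformly, and $\beta'=\alpha S^{h\ell}_{xx'}$.

For an estimate $j=(h,1-\ell,x',\alpha',\beta')$, call the state $i=(h,\ell,x,\alpha,\beta)$ *near* if $\alpha\beta'S^{h\ell}_{xx'}=1$, and *far* otherwise. The return rate $q_{ij}$ from a near state exceeds that from a far state by
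$$\gamma=\frac{\sigma-1}{2d}.$$
All return rates are at most $2\gamma$.

Partition the states into $\{j\}$, the near states, the far states, the rest of block $h$, and the two layers outside block $h$. A regular jump from the layer of $j$ in block $h$ is equally likely to reach a near or a far state, because the new sign $\alpha$ is uniform. Thus the source is lumpable for this partition, and the lumped generator depends on neither $j$ nor $S$.

Consequently, all these sources have the same $\eta(\cdot)$ and the same $A^*$. They differ only in which pairs $(i,j)$ use the near threshold $\tau^+$ and which use the far threshold $\tau^-$. The next two lemmas are proved in Appendices B and C.

**Lemma 3.** Assume (4) and $\mu\ge\mu_0$. There is $\lambda\in[c,10]$, independent of $S$, with $A^*=\eta-\lambda$. For this $\lambda$, Lemma 1 holds with $v=0$. Writing $k$ for the common value of $k_i$ and $\tau^\circ=\eta-1/\mu$, we have $1/32\le\tau^\circ\le C$ and
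$$\tau^\circ\le\tau_{ij}\le\tau^\circ+3k\gamma,\qquad \tau^+-\tau^-\ge k\gamma/2.$$

**Lemma 4.** In the same setting, let $S$ be uniformly random and $B\le c_1Nd$. Every $B$-bit scheme, however initialized, satisfies $\mathbb E_S[\rho_n+\rho_{n+1}]\ge c\gamma^2$ for all $n$.

**Proof of Theorem 1:** There are finitely many choices of $S$. By Lemma 4, one of them has $\sum_{n\le L}\rho_n\ge c\gamma^2L$ for infinitely many $L$.

If $D$ is the out-of-sync time of cycle $n$, then $w=\eta\mathbf 1$ gives
$$\rho_n\ge\mathbb E[D^2/2-\eta D]-\eta/\sigma\ge\mathbb ED-C.$$
Hence $d_n\le C+\rho_n$. By (3), the constraint $R\le1$ then forces
$$\mathrm{MAoII}\ge A^*+c_2\sigma^2/d^2$$
for an absolute constant $c_2$.

Choose $d=\lfloor c_3\min\{\mu/\sqrt\epsilon,1/\epsilon,N\}\rfloor$ and $\sigma=\max\{4,2d\sqrt{\epsilon/c_2}\}$. Conditions (4) hold if $c_3$ is small and then $\mu_0$, $N_0$ and $1/\epsilon_0$ are large. The excess AoII is at least $4\epsilon$, so $B(N,\mu,\epsilon)>c_1Nd$. ∎

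## IV. Compressed Policies

We first match Theorem 1 for fixed $\mu$. Extend $U_j(i,\cdot)$ to negative ages with slope one, and let $\theta_{ij}\in[-C,\tau_{\max}]$ solve $U_j(i,\theta_{ij})=k_i$. Then $\tau_{ij}=\theta_{ij}^+$, and $|U_j(i,\Delta)-k_i|\le C|\Delta-\theta_{ij}|$.

**Lemma 5.** For every $i$, we have $\theta_{ij}\ge\theta_{i\varnothing}$ and $\sum_{j\ne i}(\theta_{ij}-\theta_{i\varnothing})\le C\mu^3$.

**Proof:** Lemma 1(a) and (b) give $0\le\theta_{ij}-\theta_{i\varnothing}\le2\mu\,G_j(i,\theta_{i\varnothing}^+)$.

Let $H$ be the time of the first channel tick after $\tau_{\max}$. It is independent of the source, and $D\le H$ for every estimate $j$. Given $H$, the source reaches at most $\mu H$ other states in expectation. By Lemma 1(b) and (c), for $\Delta\le\tau_{\max}$,
$$\sum_{j\ne i}G_j(i,\Delta)\le\mathbb E[(C+2H/\mu)\,\mu H]\le C\mu^2.\qquad∎$$

**Theorem 2.** For $\mu\ge1$ and $0<\epsilon\le1/2$, we have $B(N,\mu,\epsilon)\le C\mu^5N/\sqrt\epsilon$. Consequently, for fixed $\mu\ge\mu_0$, $N\ge N_0$ and $N^{-2}\le\epsilon\le\epsilon_0$,
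$$B(N,\mu,\epsilon)=\Theta(N/\sqrt\epsilon).$$

**Proof:** Fix $\lambda\in[0,10]$. Under any threshold policy, the stationary density of $(X,\hat X,\mathrm{AoII})=(i,j,\Delta)$ is at most
$$p_{ij}(\Delta)=\pi_j\sum_{l\ne j}q_{jl}\,(e^{\Delta Q})_{li}.$$
Since $p_{ij}(\Delta+t)\ge e^{-\mu t}p_{ij}(\Delta)$, on $[0,\tau_{\max}]$ this density is at most $W_{ij}=e\mu\int_0^{\tau_{\max}+1}p_{ij}$. These weights do not depend on the policy, and they sum to at most $C\mu^3$. By (2) and (3), thresholds $\hat\theta_{ij}\le\tau_{\max}$ achieve
$$\mathrm{MAoII}+\lambda R\le\eta(\lambda)+C\mu\sum_{i\ne j}W_{ij}(\hat\theta_{ij}-\theta_{ij})^2.\tag{5}$$

Let $\delta=c\sqrt\epsilon/\mu^2$ and $z_{ij}=\lfloor(\theta_{ij}-\theta_{i\varnothing})/\delta\rfloor$. By Lemma 5, these nonnegative integers sum to at most $n=\lceil CN\mu^3/\delta\rceil$. We store each $\theta_{i\varnothing}$ to precision $\delta$, and we store $z$ in a Count-Min sketch [9] as follows.

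Take three independent universal hash functions from pairs $(i,j)$ to $n$ buckets. For each function, record the sum of $z$ over each bucket. Estimate $z_{ij}$ by the smallest of its three bucket sums, and define $\hat\theta_{ij}$ accordingly, clipped at $\tau_{\max}$.

Each bucket sum exceeds $z_{ij}$ by at most one in expectation. The estimate therefore exceeds $z_{ij}$ by $t$ or more with probability at most $t^{-3}$. It follows that $\mathbb E(\hat\theta_{ij}-\theta_{ij})^2\le C\delta^2$. For some choice of hash functions, the last term of (5) is at most $C\mu^4\delta^2\le\epsilon$.

Each array has $n$ counters with total at most $n$, so it takes at most $2n$ bits in unary. The hash functions and the values $\theta_{i\varnothing}$ take $\mathcal O(n)$ further bits. Lemma 2 with $a=A^*+\epsilon$ completes the proof. ∎

When $\mu$ is large, the source may visit most of its states in one cycle, and Lemma 5 gives little. We then compress the source itself.

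Put $\Lambda=C_0\log(N\mu/\epsilon)$ for a large absolute constant $C_0$, and $\nu=\Lambda/\epsilon$. The *delayed policy* of a source $Q'$ and multiplier $\lambda'$ draws $\xi\sim\mathrm{Exp}(\nu)$ in each cycle. It then applies the rule of Lemma 1 for $(Q',\lambda')$ to the age $(\mathrm{AoII}-\xi)^+$. The following lemma is proved in Appendix D.

**Lemma 6.** For $\epsilon\le c$, the sources in $\mathcal Q(N,\mu)$ can be assigned signatures of $N\epsilon^{-3}\Lambda^C$ bits with the following property. Suppose $Q$ and $Q'$ have the same signature, $\lambda\ge0$, and $\lambda+C_1\epsilon\le\lambda'\le11$, where $C_1$ is an absolute constant. Then the delayed policy of $(Q',\lambda')$, run on $Q$, satisfies
$$\mathrm{MAoII}+\lambda R\le\eta'(\lambda')+C\epsilon,$$
where $\eta'$ is the minimum Lagrangian cost of $Q'$.

**Theorem 3.** For $\mu\ge1$ and $0<\epsilon\le1/2$, we have $B(N,\mu,\epsilon)\le CN\epsilon^{-3}\log^C(N\mu/\epsilon)$.

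**Proof:** We may assume $\epsilon$ is small. Fix one representative source for each signature. Given $Q$ and $\lambda\in[0,10]$, store the signature of $Q$ and the least multiple $\lambda'$ of $\epsilon$ with $\lambda'\ge\lambda+C_1\epsilon$. The sensor runs the delayed policy of the representative $Q'$.

Lemma 6 with the two sources exchanged gives
$$\eta'(\lambda')\le\eta(\lambda'+C_1\epsilon)+C\epsilon\le A^*+\lambda+C\epsilon.$$
A second application shows that the stored policy has $\mathrm{MAoII}+\lambda R\le A^*+\lambda+C\epsilon$ on $Q$. Apply Lemma 2 and rescale $\epsilon$. ∎

**Remark 1.** Theorem 3 bounds only the source-dependent information that must be stored. We do not claim that its decoder is efficient. The decoder of Theorem 2 only evaluates three hash functions and reads three counters and one base threshold.

## V. Conclusions

We bounded the memory needed for near-optimum AoII sampling of CTMC sources whose holding rates do not exceed the channel rate. For a fixed and sufficiently fast channel, the smallest worst-case excess AoII with $B$ bits is $\Theta((N/B)^2)$, for $B$ between constant multiples of $N$ and $N^2$. These endpoints correspond to the parameter counts of the two policy classes in [1]. When $\mu$ may grow polynomially in $N/\epsilon$, the memory remains nearly linear in $N$. In that regime we have not determined the exponent of $1/\epsilon$, which lies between $1$ and $3$.

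## Appendix A: Optimality Equations and the Lagrangian Method

**Proof of Lemma 1:** For any pair $(\eta,v)$, set $V_j(j,\cdot)=v_j$ and, for $i\ne j$,
$$V_j(i,\Delta)=\inf_u\ \mathbb E_i\Big[\int_0^D(\Delta+t+\mu k_Xu-\eta)\,dt+v_{X(D)}\Big],\tag{6}$$
where $D$ is the time of the first delivery or visit to $j$. Put $U_j(i,\Delta)=V_j(i,\Delta)-v_i$.

The value of always transmitting is affine in $\Delta$ with positive slope. After subtracting $v_i$, it solves the first equation of (1) for large $\Delta$. Integrate this Lipschitz system backward to $\Delta=0$. Dynkin's formula identifies the solution with $U_j$ and shows that the stated rule attains (6). Call $(\eta,v)$ *balanced* if the second equation of (1) also holds.

*Existence of a balanced pair.* Let $v_i^s$ be the minimum cost from synchronization at $i$, discounted at rate $s\le1$. Always transmitting reaches every synchronized state in a time with exponential tails. Hence $v_i^s-v_1^s$ and $sv_1^s$ are bounded uniformly in $s$, by constants that may depend on $Q$. Along a sequence $s\to0$ they converge to some $v_i$ and $\eta$.

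After subtracting $v_1^s$, the discounted out-of-sync values satisfy (6) with discounting and with $(sv_1^s,\,v^s-v_1^s\mathbf 1)$ in place of $(\eta,v)$. They are uniformly bounded below and have slope at least $1/(2\mu+1)$. Transmission is thus optimum beyond an age independent of $s$, so these values converge to (6). Passing to the limit in the discounted equation at synchronization shows that $(\eta,v)$ is balanced.

The rest of the proof applies to any balanced pair. By (1), $V$ at the start is at most the expected cost up to a stopping time, minus $\eta$ times its mean, plus the expected $V$ at that time. Equality holds under the optimum rule. The stopping times used below have exponential tails.

*Part (b).* A sensor with estimate $j$ can copy the transmissions of an optimum sensor with estimate $\varnothing$. Its age is never larger, and both are in sync after the latter delivers. Thus $U_j\le U_\varnothing$.

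Next, run two sensors on the same source and channel clock. The *leader* acts optimally from estimate $j$ and age zero. The *follower* starts from estimate $j'$ and age $\Delta$. It transmits when the leader is transmitting or in sync, and also when its own age is at least one. The two merge at the first tick $H$ at which the leader is transmitting or in sync.

Before $H$, the leader spends mean time $1/\mu$ in that condition. Since $\sigma_i\le\mu$, it leaves synchronization at most once in expectation. It therefore has at most two out-of-sync periods in expectation. If their lengths are $D_1,D_2,\dots$, its cost is at least $\sum D_r^2/2$, and $\mathbb EH\le1+\mathbb E\sum D_r$.

Let $Y(t)$ be the time since the last tick, with $Y(0)=0$. Dynkin's formula gives $\mu\,\mathbb E\int_0^HY\,dt\le\mathbb EH$. The follower's age is at most $\Delta+Y$ before the first tick and at most $1+Y$ afterwards. Its deliveries before $H$ are at least one time unit apart. Its expected cost is thus at most $\Delta/\mu+C(1+\mathbb EH)$. Since $CD_r-D_r^2/2\le C^2/2$,
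$$V_{j'}(i,\Delta)\le V_j(i,0)+C+\Delta/\mu.$$
Taking $(j',j)=(\varnothing,i)$ gives the upper bound in (b). Taking $j'=i$ and $\Delta=0$ gives the lower bound, because $U_j$ increases with age.

*Part (a).* Equation (6) is an infimum of affine functions of $\Delta$. It is therefore concave, with slope $\mathbb ED$ under the optimum rule. The out-of-sync period ends at rate at most $2\mu$, so $\mathbb ED\ge1/(2\mu)$. For $\Delta\ge1$, concavity and (b) bound the slope by $U_j(i,1)-U_j(i,0)\le C$. For $\Delta<1$, the Markov property then gives $\mathbb ED\le1+C$.

*Part (c).* Let the sensor with estimate $\varnothing$ follow the optimum rule for $j$ until time $D$, and act optimally afterwards. ∎

**Proof of Lemma 2:** Under a common threshold $\tau$, deliveries are at least $\tau$ apart, and the sampling rate is at most twice the delivery rate. Hence
$$\mathrm{MAoII}\le\tau+1/\mu,\qquad R\le2/\tau.\tag{7}$$
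For $\lambda\ge10$, the policy $\tau=4$ therefore has $\mathrm{MAoII}+\lambda R\le\lambda$. So the hypothesis of the lemma holds for all $\lambda\ge0$.

Random initial choices realize all convex combinations of the pairs $(\mathrm{MAoII},R)$. Linear programming duality gives a combination with $R\le1$ and $\mathrm{MAoII}\le a$. A basic solution uses at most two policies.

Finally, (3) gives $A^*\ge\eta(\lambda)-\lambda$. For the converse, apply the first part to the optimum policies on increasingly fine grids in $[0,10]$. Their rates are at most $2\mu$, so $\eta$ is continuous and the grid error vanishes. ∎

## Appendix B: Thresholds of the Hard Sources

**Proof of Lemma 3:** Take $v=0$. By lumpability, (6) is the same problem for every $j$ and $S$. The balance condition becomes one equation in $\eta$, which has a solution by continuity and monotonicity. Choose $\lambda$ attaining the maximum in Lemma 2.

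If $R\le1$, cycles end at rate at most $1+2\gamma<2$. The in-sync part of a cycle has mean $1/\sigma\le1/4$. The mean out-of-sync time is thus at least $1/4$, and at least half the mean cycle length. Jensen's inequality gives $A^*\ge1/16$. On the other hand, (7) gives $\eta\le2\sqrt{2\lambda}+1/\mu$. Since $\eta\ge A^*$, for $\mu\ge32$ we obtain $\lambda\ge c$ and $1/32\le\tau^\circ\le C$.

With estimate $\varnothing$, always transmitting has value $k+(\Delta-\eta)/\mu+1/\mu^2$. Its threshold is therefore $\tau^\circ$, and Lemma 1(b) gives $\tau_{ij}\ge\tau^\circ$.

Let $\bar\tau$ be the largest threshold. Start at age $\bar\tau$ from a state with that threshold, so that the sensor transmits throughout. The return probability is at most $2\gamma\,\mathbb ED$, and $\mathbb ED^2/2\ge\mathbb ED/(\mu+2\gamma)$. Hence
$$0=U_j-k\ \ge\ \Big(\bar\tau-\eta+\frac1{\mu+2\gamma}-2\gamma k\Big)\mathbb ED.$$
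For large $\mu_0$, this gives $\bar\tau\le\tau^\circ+\omega$ with $\omega=3k\gamma$.

On $[\tau^\circ,\bar\tau]$ all slopes are at most $\omega+1/\mu$. Thus $|U_j(l,\cdot)-k|\le\omega(\omega+1/\mu)$ there for every $l\ne j$. Starting from $(i,\tau_{ij})$, the sensor idles only if the source jumps within time $\omega$, and then for at most $\omega$. Therefore
$$\frac1\mu-\frac{2\gamma}{\mu^2}\le\partial U_j(i,\tau_{ij})\le\frac1\mu+\sigma\omega^2.$$
Substituting these bounds and $U_j(i,\tau_{ij})=k$ into (1) gives
$$|\tau_{ij}-\tau^\circ-kq_{ij}|\le\frac{2\gamma}{\mu^2}+2\sigma\omega^2+\frac{\sigma\omega}{\mu}\le\frac{k\gamma}4.$$
The last step uses $\mu\ge\mu_0$, $\sigma\gamma\le c_1$ and $\sigma\le\mu/40$. The near and far return rates differ by $\gamma$, so $\tau^+-\tau^-\ge k\gamma/2$. ∎

## Appendix C: Regret Over Two Cycles

We use two cycles because the sensor could try to deliver only those estimates that its memory describes well. The first cycle shows that doing so is itself costly.

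**Proof of Lemma 4:** The slope of $U_j(i,\cdot)$ is at least $1/(2\mu)$. Below the threshold it is also at least $e^{-1}\min\{\tau_{ij}-\Delta,1/\sigma\}$. Therefore
$$\mu|U_j-k|\ge\tfrac12|\Delta-\tau_{ij}|,\qquad k-U_j\ge c\min\{\tau_{ij}-\Delta,1/\sigma\}^2\quad(\Delta<\tau_{ij}).\tag{8}$$
The second term in (2) equals the expectation of $(k-U_j)^+$ charged at the delivery.

Put $\tau_0=\tau^\circ-\gamma$. For small $c_1$, all thresholds lie in $[\tau_0+\gamma,\ \tau_0+1/(4\sigma)]$. By (8), a delivery before age $\tau_0$ has regret at least $c\gamma^2$.

Suppose $\mathbb E_S[\rho_n+\rho_{n+1}]\le\kappa\gamma^2$ for a small absolute constant $\kappa$. Measure time from the start of cycle $n$, and let $M$ be the memory at that time. Define:

- $t_0$, the first jump time, and $t_1=t_0+\tau_0$;
- $t_2$, the first jump time after $t_1$, and $t_3=t_2+\tau_0$;
- $j=X(t_1)$ and $i=X(t_3)$.

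Let $\mathcal A$ be the event that there is exactly one leak in $[0,t_1]$, no leak in $[t_2,t_3]$, and an odd number of jumps in $[t_2,t_3]$. On $\mathcal A$, the state $i$ is either near or far for $j$.

Given its history and random coins, the sensor has a *plan*: the function $u$ that it follows until the next jump or delivery.

*Step 1: reaching the decision.* With probability at least $c$, there is exactly one leak by $t_1$. Cycle $n$ ends before $t_1$ with probability $\mathcal O(\gamma+\kappa)$, counting returns and early deliveries.

If the cycle is still running, consider the plan on $[t_1,t_1+1/\sigma]$. Suppose $\mu\int u\le1$. The plan then runs to completion with probability at least $e^{-2}$. It idles for most of the second half of the interval, where the age exceeds the threshold by at least $1/(4\sigma)$. By (8), its regret is at least $c/\sigma^2\ge c\gamma^2$. Such plans therefore occur with probability $\mathcal O(\kappa)$.

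Any other plan delivers $j$ before $t_2$ with probability at least $e^{-1}(1-e^{-1})$. The remaining conditions of $\mathcal A$ then hold with probability at least $c$. The next cycle ends before $t_3$ with probability $\mathcal O(\gamma+\kappa)$.

Thus, with probability at least an absolute constant $c_4$, the event $\mathcal A$ holds and cycle $n+1$ is running at time $t_3$ with estimate $j$ and age $\tau_0$.

*Step 2: the sensor cannot tell near from far.* Condition on the jump times and leak indicators up to $t_3$, and suppose they satisfy $\mathcal A$. They are independent of $(S,M,X(0))$. Let $J$ be the number of jumps, so that $\mathbb EJ=\mathcal O(\sigma)$.

Let $W$ consist of $M$ and the states visited before the leak. Its entropy is at most $B+(J+1)\log_2N$. The uniform draws made at and after the leak are independent of $(S,W)$. They include the new block $h$ and the positions $x$ of $i$ and $x'$ of $j$. Given these draws, whether $i$ is near is decided by the entry $e=(x,x')$ of $S^{h\ell}$, where $\ell$ is the layer of $i$.

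Let $Z$ consist of all entries of $S^{h,1-\ell}$, and the rows of $S^{h\ell}$ indexed by earlier post-leak positions in layer $\ell$. The set $Z$ does not depend on $(x,x')$, and $\mathbb P(e\in Z)\le J/d$. The source path up to $t_3$ is determined by $W$, the uniform draws and $S_Z$. Reveal all of these to the sensor.

Write $S^h$ for the two matrices of block $h$, and $I$ for mutual information. Since the entries of $S$ are independent, for fixed $\ell$ and $Z$,
$$\sum_{e\text{ in block }h,\ e\notin Z}I(S_e;W\mid S_Z)\le I(S^h;W),\qquad\sum_hI(S^h;W)\le B+(J+1)\log_2N.$$
Average over $(h,x,x')$, and sum over both values of $\ell$, since $\ell$ depends on $W$. The expected amount by which the posterior entropy of $S_e$ falls short of one bit, on $\mathcal A$, is at most
$$2\,\mathbb E\Big[\frac Jd+\frac{B+(J+1)\log_2N}{md^2}\Big]=\mathcal O\Big(\gamma+\frac B{Nd}\Big).$$
The sensor's coins and the channel clock do not change this posterior. By Markov's inequality, for small $c_1$, the probability that $\mathcal A$ holds and the posterior lies outside $[1/3,2/3]$ is at most $c_4/2$.

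*Step 3: no plan suits both cases.* Let $g=\tau^+-\tau^-\ge c\gamma$, and let $[\tau_1,\tau_2]$ be the middle third of $[\tau^-,\tau^+]$. Consider the plan at $t_3$ as a function of age.

If $\mu\int_{\tau_0}^{\tau_2}u\ge1$, it delivers $i$ by age $\tau_2$ with probability at least $c$. By (8), its regret is at least $cg^2$ when $i$ is near.

Otherwise, the plan runs until $\tau_2$ with probability at least $e^{-2}$. On $[\tau_1,\tau_2]$ its regret rate is at least $gu/6$ when $i$ is near, and at least $g(1-u)/6$ when $i$ is far.

In both cases, the near and far regrets sum to at least $c\gamma^2$. Steps 1 and 2 now give $\mathbb E_S\rho_{n+1}\ge c\gamma^2$ with $c$ independent of $\kappa$. This is a contradiction for small $\kappa$. ∎

## Appendix D: Transferring Policies Between Sources

For edge weights $\phi_{il}\ge0$, write $\mathcal L_\phi(f,g)=\sum_{i,l}\phi_{il}f(i)(g(i)-g(l))$. The weights are *Eulerian* if in-weight equals out-weight at every vertex. We use the following result.

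**Sparsification theorem [10].** Let $\phi$ be Eulerian on $N$ vertices, with integer weights at most $K$, and let $0<\delta\le1/2$. There is an Eulerian $\tilde\phi$ with at most $N\delta^{-2}\,\mathrm{polylog}(NK/\delta)$ edges such that, for all $f,g$,
$$|\mathcal L_\phi(f,g)-\mathcal L_{\tilde\phi}(f,g)|\le\delta\sqrt{\mathcal L_\phi(f,f)\,\mathcal L_\phi(g,g)}.$$

**Proof of Lemma 6:** The weights $\pi_iq_{il}$ are Eulerian. Their form is $\mathcal L(f,g)=-\langle f,Qg\rangle_\pi$, and we call $\mathcal E(f)=\mathcal L(f,f)$ the energy of $f$. We write $\pi(f)=\sum_i\pi_if(i)$. Primes refer to $Q'$. A quantity is *negligible* if it is at most $e^{-\Lambda/2}(N\mu\Lambda/\epsilon)^C$. For large $C_0$, this is below $\epsilon$.

*Step 1: the signature.* Let $T$ be the length of an excursion of the source from $j$, and put
$$\chi_j=1/N+\pi_j+\pi_j\sigma_j\,\mathbb E\min\{T,1\}.$$
Round the weights $\pi_iq_{il}$ up or down to multiples of $e^{-\Lambda}$, keeping them Eulerian. This is possible by the integrality theorem for circulations. Sparsify the result with $\delta=\epsilon^{3/2}/\Lambda^2$.

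The signature records the sparsifier, $\pi$ and the holding rates to precision $e^{-\Lambda}$, and each $\chi_j$ within a factor of two. It has $N\epsilon^{-3}\Lambda^C$ bits.

For sources with the same signature, the case $f=g$ of the sparsification inequality shows that $\mathcal E$ and $\mathcal E'$ agree within a factor of three, up to negligible terms. The general case then gives
$$|\mathcal L(f,g)-\mathcal L'(f,g)|\le4\delta\sqrt{\mathcal E(f)\,\mathcal E'(g)}+\text{negligible}\cdot\|f\|_\infty\|g\|_\infty.\tag{9}$$

*Step 2: the cost of the delayed policy.* From now on, $U_j$ and $G_j$ are the functions of Lemma 1 for $(Q',\lambda')$. Consider the delayed policy on $Q$ in steady state. Write $a=(\mathrm{AoII}-\xi)^+$ and $\Gamma=1+\mathrm{MAoII}+R$.

In an out-of-sync period of length $D$, the area under $\mathrm{AoII}-a$ is at most
$$\xi D\le\epsilon D+\epsilon D^2+\big((\xi-\epsilon)^+\big)^2/\epsilon.$$
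Cycles occur at rate at most $\mu$, and $\mathbb P(\xi>\epsilon)=e^{-\Lambda}$. Hence $\mathrm{MAoII}\le\mathbb Ea+2\epsilon\Gamma$.

The mean drift of $U_{\hat X}(X,a)$ is zero. We compare it with (1) for $Q'$. While $a=0$, the drift lacks the nonnegative term $\partial U$, which only helps the following bound. The differences $\pi w'-\eta'$ and $\mu(k_i-k_i')$, with both prices taken at $\lambda'$, are negligible, since $\pi'w'=\eta'$ and $\|w'\|_\infty\le C\mu$. Thus
$$\mathrm{MAoII}+\lambda'R\le\eta'(\lambda')+3\epsilon\Gamma+\mathbb E\big[((Q-Q')U_{\hat X})(X,a)\big].\tag{10}$$

Let $\pi_iF_j(i)$ be the probability of $(X,\hat X,a)=(i,j,0)$. Let $\pi_if_j(i,a)$ be the corresponding density for $a>0$. Put
$$f=\sum_jf_j,\qquad Y(\cdot,a)=U_\varnothing(\cdot,a)-U_\varnothing(\cdot,0),\qquad \mathcal K=\mathcal L'-\mathcal L.$$
We have $\sum_jF_j+\int f\,da=\mathbf 1$ and $\mathcal K(\mathbf 1,\cdot)=0$. Since $U_j=U_\varnothing-G_j$, the last term of (10) equals, up to a negligible error,
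$$\int\mathcal K(f,Y)\,da-\sum_j\Big(\mathcal K(F_j,G_j(\cdot,0))+\int\mathcal K(f_j,G_j)\,da\Big).\tag{11}$$
The policy always transmits beyond $\tau_{\max}$. Ages above $a^*=\tau_{\max}+\Lambda$ therefore contribute negligibly. On $[0,a^*]$, the functions $Y$ and $G_j$ lie in $[0,C\Lambda]$.

*Step 3: energy of the densities.* Let $Q^*$ be the adjoint of $Q$ in $L^2(\pi)$, and put $y_j=F_j(j)\le1$. Let $m_j$ be $\mathbb E[(1+a);\hat X=j]$ plus the rate of deliveries made under estimate $j$. Then $\sum_jm_j\le\Gamma$.

Away from $j$, the balance equation is $Q^*F_j=(\nu+\mu u)F_j$. The maximum principle gives $F_j\le y_j$, and
$$\mathcal E(F_j)=\langle y_j\mathbf 1-F_j,\ Q^*F_j\rangle_\pi\le\nu y_jm_j.\tag{12}$$

Also, $f_j(\cdot,0)\le\nu F_j$ and $\partial_af_j\le Q^*f_j$. Hence $f_j\le\nu y_j$, $f\le\nu$, and $\mathcal E(f_j)\le-\tfrac12\partial_a\|f_j\|_\pi^2$. The last inequality holds for $f$ too. Integrating by parts against $\psi(a)=(a+1/\nu)(1+a)$ gives
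$$\int\psi\,\mathcal E(f_j)\,da\le\nu y_jm_j,\qquad\int\psi\,\mathcal E(f)\,da\le\nu\Gamma.\tag{13}$$

Out-of-sync periods with estimate $j$ begin at rate $y_j\pi_j\sigma_j$. In each of them, $\min\{T,1\}\le D+\mathbf 1\{\text{delivery}\}$. Therefore
$$\sum_jy_j\chi_j\le2\Gamma.\tag{14}$$

*Step 4: energy of the value functions.* Subtract (1) for $U_\varnothing$ at ages $a$ and $0$. Since $U_\varnothing$ is increasing and concave, this gives $-Q'Y\le a$. Hence $\mathcal E'(Y)\le C\Lambda a$ on $[0,a^*]$.

Away from $j$, equation (1) and $U_j\le U_\varnothing$ give $-Q'G_j\le\partial G_j\le C$. At $j$, the two equations in (1) give
$$-(Q'G_j)(j,a)\le a+C+\sum_{l\ne j}q'_{jl}\big(U_j(l,a)-U_j(l,0)\big).$$
Let $T_j$ be the hitting time of $j$ under $Q'$. By Lemma 1(a),
$$U_j(l,a)-U_j(l,0)\le a\,\mathbb E_lD\le Ca\,\mathbb E_l\min\{T_j,1\},$$
because $D\le T_j$ and the mean residual of $D$ is always at most $C$. Hence
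$$\mathcal E'(G_j)\le C\pi'(G_j)+C\Lambda(1+a)\chi'_j.$$

The bound on the mean residual also gives $D$ an exponential tail with absolute constants. By Lemma 1(c), $G_j(i,a)\le C\Lambda\,\mathbb P_i(T_j\le C\Lambda)+1/N$ for $a\le a^*$. For $t\ge1$, stationarity gives
$$\mathbb P_{\pi'}(T_j\le t)=\pi'_j+\pi'_j\sigma'_j\,\mathbb E\min\{T,t\}\le t\chi'_j.$$
Since $\chi_j'\le2\chi_j$, we obtain
$$\mathcal E'(G_j)\le C\Lambda^2(1+a)\chi_j,\qquad 0\le a\le a^*.\tag{15}$$

*Step 5: combining the bounds.* Apply (9) to (11), and use Cauchy–Schwarz in $a$ with weight $\psi$. Since $\int_0^{a^*}(1+a)/\psi\,da\le C\Lambda$, the bounds (12)–(15) and the bound on $\mathcal E'(Y)$ show that (11) is at most
$$C\delta\sqrt{\nu\Lambda^3}\Big(\sqrt\Gamma+\sum_j\sqrt{m_j\,y_j\chi_j}\Big)+\epsilon\ \le\ C\epsilon\Gamma.$$
Thus (10) becomes
$$\mathrm{MAoII}+\lambda'R\le\eta'(\lambda')+C_1\epsilon(1+\mathrm{MAoII}+R).$$
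The term in $R$ is absorbed by $\lambda'-\lambda\ge C_1\epsilon$. Since $\eta'(\lambda')\le C$ by (7), the same inequality gives $\mathrm{MAoII}\le C$ for small $\epsilon$. Hence $\mathrm{MAoII}+\lambda R\le\eta'(\lambda')+C\epsilon$. ∎
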